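\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\ed}{\mathrm{ed}}
\newcommand{\ind}{\mathrm{ind}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\wh}{\widehat}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Sequence assembly from shotgun reads of unequal quality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ganguly, Mossel, and R\'acz showed that a random sequence can be assembled approximately from
adversarially corrupted reads, provided that every read has a small error rate in edit distance.
They left open what happens when the quality of the reads ranges continuously from good to very bad.

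Here we show how far their assumption can be relaxed. The sequence is circular, uniformly random, and
of length $n$. The read length is $o(n)$ and at least a large constant times $\ln n$, and each read has
an independent, hidden error rate, which the adversary may use as it likes. We find two obstructions
that no amount of coverage removes. First, if the smallest and largest error rates add up to more than
$c_{\ind}$, the normalized edit distance of independent strings, then every algorithm can be forced to
make $(c_{\ind}/2-o(1))n$ errors, however rare the bad reads are. Second, count a read of error rate
$x>\eps$ with weight $1+x$, and any other read with weight $1$. If the former outweigh the latter by a
fixed margin, then $\Omega(\eps n)$ errors can be forced. Conversely, if the error rates stay below
$c_{\ind}$ and the reads of rate at most $\eps$ outweigh the rest, both by a fixed margin, then for
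small $\eps$ a polynomial-time algorithm makes $O(\eps n)$ errors, given coverage depth a large constant
times $\ln n$. In particular, suppose that the good reads are exact and the bad reads have mean error
rate $\bar\eta$. Then the critical fraction of bad reads is $1/(2+\bar\eta)$ if their largest error
rate is below $c_{\ind}$, and zero if it is above.
\end{abstract}

\section{Introduction} \label{sec:intro}

A shotgun sequencing experiment produces many short fragments, or reads, from unknown locations in a
long DNA sequence, and an assembler has to put them back together. The reads contain errors, whose
nature depends on the technology. Even within a single experiment the reads are far from equally
reliable. Most are accurate, some are useless, and others lie in between. How many poor reads can an
assembler tolerate, and how poor can they be?

The information-theoretic study of assembly has concentrated on reads of a single quality.
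Motahari, Bresler, and Tse~\cite{MBT} found the read length and coverage needed to assemble a random
sequence from exact reads. Motahari, Ramchandran, Tse, and Ma~\cite{MRTM} treated independent noise, and
Shomorony, Courtade, and Tse~\cite{SCT} treated adversarial erasures. Ganguly, Mossel, and
R\'acz~\cite{GMR} allowed an adversary to make arbitrary insertions, deletions, and substitutions in
each read, up to a rate $\eps$. They gave a sequential algorithm whose output has error rate $O(\eps)$.
In this guarantee $\eps$ is the error rate of the \emph{worst} read, and their paper closes with the
problem of handling a continuous spectrum of quality.

In this paper we take up that problem, for circular random sequences. It is natural to hope that the
worst read can be replaced by the median read, since good reads ought to outvote bad ones. This fails
in two ways. Reads that are bad enough can be used to forge junctions between distant parts of the
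sequence, and then any positive fraction of them is fatal. Moreover, insertions and deletions let the
adversary slide bad reads along the sequence, so that they can outvote the good reads at a chosen
site while being a minority overall. We prove lower bounds based on these two strategies. We then show
that, in the regime of long reads, high coverage, and accurate good reads, both thresholds are sharp:
on the other side of them, an efficient filter makes sequential assembly work again.

\section{Problem setting} \label{sec:problem}

Let $\Sigma$ be a fixed alphabet with at least two letters, and let $\ed$ denote edit distance. We write
$[m]=\{0,\dots,m-1\}$ and number the coordinates of a string from $0$. For an interval $J$, let $x[J]$
be the corresponding substring of $x$. For $t,t'\in\Z_n$, let $|t-t'|$ be their distance on the circle.
An \emph{arc} is a set of consecutive elements of $\Z_n$, or the string read along such a set.

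The problem has four parameters: the sequence length $n$, the read length $L$, the number of reads $N$,
and a probability measure $\mu$ on $[0,1]$, which we call the \emph{spectrum}.
\begin{itemize}
\item The sequence $X=(X_t)_{t\in\Z_n}$ is uniformly random. We write $X[t+J]=(X_{t+j})_{j\in J}$, and
call $W_t=X[t+[L]]$ the \emph{window} at $t$.
\item Each of the $N$ reads $R$ has an \emph{origin} $o(R)$, uniform in $\Z_n$, and a \emph{budget}
$E(R)$ with law $\mu$. These variables are independent of each other and of $X$. An adversary, who sees
all of them and may use randomness, chooses the strings $R$ subject only to
\[
  \ed\big(R,W_{o(R)}\big)\le E(R)\,L .
\]
\item The algorithm sees the strings, but not their origins or budgets, and outputs a string $\wh X$.
Its \emph{error} is $d(X,\wh X)$, where $d(x,y)$ is the smallest edit distance between a rotation of $x$
and $y$.
\end{itemize}
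Rotating $y$ does not change $d(x,y)$, because an alignment can be cut at any point and its two halves
interchanged. Hence $d$ is symmetric and satisfies the triangle inequality.

The model of~\cite{GMR} is the case $\mu=\delta_\eps$, with a linear sequence. As in~\cite{SCT}, we use a
circular one to avoid end effects. Our lower bounds also hold for linear sequences
(Remark~\ref{rem:linear}), but we analyze the algorithm only in the circular case.

All limits are as $n\to\infty$. We say that error $D$ is \emph{unavoidable} if for every $N$ and every
algorithm, which may be randomized and may know $\mu$, some adversary makes the error exceed $D$ with
probability at least $1/2-o(1)$.

\section{Results} \label{sec:results}

We begin with the known result for reads of equal quality. In it $N_{\mathrm{cov}}$ is the number of
reads needed to cover the sequence, which is asymptotic to $(n/L)\ln n$ when $L$ is
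logarithmic~\cite{LW}.

\begin{theorem}[Reads of equal quality~\cite{GMR}] \label{thm:GMR}
Consider a linear sequence and $\mu=\delta_\eps$. For every $C>3$ there are constants $\overline C$,
$C'$, $\eps_0$ such that if $0<\eps<\eps_0$, $L=\overline L\ln n$ with $\overline L\ge\overline C/\eps$,
and $N\ge C'N_{\mathrm{cov}}/\eps$, then an algorithm achieves $\ed(X,\wh X)\le C\eps n$ with high
probability.
\end{theorem}

Let $c=c_{\ind}(\Sigma)\in(0,1)$ be the limit of $\frac1m\ed(U,V)$ for independent uniform
$U,V\in\Sigma^m$~\cite[Lemma~4.1]{GMR}. For DNA it is known that
$0.359<c<0.566$~\cite{BS,Rosenfeld}, and simulations give $c\approx0.51$~\cite{GMR}. An algorithm that
ignores the reads and outputs a random string has error at most $(c+o(1))n$. Our first result says that
very bad reads prevent any algorithm from beating this bound by more than a factor of two.

\begin{theorem}[Lower bound from the worst reads] \label{thm:worst}
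Let $\eps_{\min}$ and $\eps_{\max}$ be the smallest and largest points of the support of $\mu$, and
suppose that $\eps_{\min}+\eps_{\max}>c$. For every $\theta>0$ there is a constant $\overline C$ such
that if $\overline C\ln n\le L=o(n)$, then error $(c/2-\theta)n$ is unavoidable.
\end{theorem}

The mass that $\mu$ puts near $\eps_{\max}$ plays no role. It is suggested in~\cite[Section~5]{GMR} that
very bad reads can be discarded when they are well separated in quality from the good ones.
Theorem~\ref{thm:worst} shows that this cannot be done if their errors, too, are adversarial.

The second obstruction concerns the number of bad reads. A given letter lies in $L$ windows. A read with
budget $x$ can be moved by $xL/2$ positions in either direction, by deleting letters at one end and
adding the true letters at the other. So reads with budget $x$ from about $(1+x)L$ origins can be made to
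give false evidence about that letter. This suggests the \emph{margin}
\[
  \Phi_\mu(\eps)=\mu([0,\eps])-\int_{(\eps,1]}(1+x)\,\mu(dx),
\]
which is a nondecreasing, right-continuous function of $\eps$.

\begin{theorem}[Lower bound from a negative margin] \label{thm:margin}
Let $\eps,\gamma>0$ and suppose that $\Phi_\mu(\eps)\le-\gamma$. There is a constant
$\overline C=\overline C(\Sigma,\eps,\gamma)$ such that if $\overline C\ln n\le L=o(n)$, then error
$\frac{c}{32}\min\{\eps,\gamma\}\,n$ is unavoidable.
\end{theorem}

Our third result shows that the constant $c$ and the weight $1+x$ are the right ones.

\begin{theorem}[Reconstruction from a positive margin] \label{thm:algo}
For every $\gamma>0$ there are positive constants $\eps_0$, $C$, $\overline C$, $C'$, depending only on
$\Sigma$ and $\gamma$, with the following property. Suppose that $0\le\eps\le\eps_0$,
\[
  \mu([0,c-\gamma])=1,\qquad \Phi_\mu(\eps)\ge\gamma,\qquad \overline C\ln n\le L=o(n),\qquad
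  N\ge C'\,\frac nL\ln n .
\]
Then a deterministic algorithm, which depends on $\mu$ only through $\gamma$ and $\eps$ and runs in time
polynomial in $n$ and $N$, has error at most $C\eps n$ with probability $1-o(1)$, against every adversary.
\end{theorem}

The three theorems combine most simply when the good reads have no errors.

\begin{corollary}[The breakdown point] \label{cor:breakdown}
Let $\mu=(1-\beta)\delta_0+\beta\mu_{\mathrm{bad}}$, where $0<\beta<1$ and $\mu_{\mathrm{bad}}$ is a
probability measure on $(0,1]$. Let $\bar\eta$ be the mean of $\mu_{\mathrm{bad}}$ and $\eta$ the largest
point of its support. Let $\overline C\ln n\le L=o(n)$ and $N\ge C'(n/L)\ln n$, with $\overline C$ and
$C'$ large enough in terms of $\Sigma$ and $\mu$.
\begin{enumerate}[(a)]
\item If $\eta<c$ and $\beta<1/(2+\bar\eta)$, then $X$ can be recovered exactly, up to rotation, in
polynomial time and with probability $1-o(1)$.
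\item If $\eta>c$ or $\beta>1/(2+\bar\eta)$, then error $\Omega(n)$ is unavoidable.
\end{enumerate}
\end{corollary}

\begin{proof}
We have $\Phi_\mu(0)=1-\beta(2+\bar\eta)$, so (a) is Theorem~\ref{thm:algo} with $\eps=0$. If $\eta>c$,
apply Theorem~\ref{thm:worst}. If $\Phi_\mu(0)<0$, then $\Phi_\mu(\eps)<0$ for some $\eps>0$, and
Theorem~\ref{thm:margin} applies.
\end{proof}

For example, DNA reads with error rate $30\%$ can be tolerated until they make up $1/2.3\approx43.5\%$ of
the data, and no further.

No gap between good and bad reads is needed. Fix $\eta<c$ and $\beta\in(0,1)$, let
$\mu=(1-\beta)\,\mathrm{Unif}[0,\eps]+\beta\,\mathrm{Unif}[0,\eta]$, and let $\eps$ be small. Then
$\Phi_\mu(\eps/4)\le-1/2$ and $\Phi_\mu(\eps)\ge1-\beta(2+\eta/2)$. So if $\beta<1/(2+\eta/2)$, the
optimal error for long reads and high coverage is of order $\eps n$. If $\beta>1/(2+\eta/2)$, then
$\Phi_\mu(x)$ is negative for a small fixed $x$, and for $\eps\le x$ it does not depend on $\eps$. The
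optimal error is then at least a constant times $n$, however small $\eps$ is.

The closest earlier result is Theorem~\ref{thm:GMR}. The last step of our algorithm is a version of the
sequential algorithm of~\cite{GMR}, and Lemma~\ref{lem:shift} below is a version of their estimate for
shifted strings. In~\cite{SCT} the sequence is arbitrary and one read is given at every position, but
the number of errors is bounded in every read and at every base. That paper also uses Hall's theorem, to
match the substrings of two sequences consistent with the same data. Marcovich and Yaakobi~\cite{MY}
allow a bounded number of erroneous reads of a coded string, and Boucher, Lo, and Lokshtanov~\cite{BLL}
study the complexity of removing outliers from a set of reads that should have a common consensus. We
know of no earlier bounds for a spectrum of adversarial error rates.

Our lower bounds use the two-point method familiar from breakdown points in robust
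statistics~\cite{DH}. In the first of them, forged reads play the part that interleaved repeats play in
the work of Ukkonen~\cite{Ukkonen}. Rejecting outliers by means of a graph of pairwise conflicts is also
an established idea (see, e.g.,~\cite{ROBIN}), and the optimization problem that we solve on this graph
comes from~\cite{NT,Zhang}. The new elements of the algorithm are a conflict relation that gives the
sharp weight $1+x$, and a layered graph that deals with reads of intermediate quality.

\section{Adversarial strategies and their analysis} \label{sec:lower}

Section~\ref{sec:edit} collects the facts on edit distance used throughout the paper.
Section~\ref{sec:coupling} reduces the lower bounds to the construction of couplings, which are given in
Sections~\ref{sec:forge} and~\ref{sec:slide}.

\subsection{Results on the edit distance between random strings} \label{sec:edit}

We use four elementary facts.
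\begin{enumerate}[(E1)]
\item $\ed(xx',yy')\le\ed(x,y)+\ed(x',y')$. Conversely, if $x=x_1\cdots x_k$, then cutting an optimal
alignment gives $y=y_1\cdots y_k$ with $\sum_i\ed(x_i,y_i)=\ed(x,y)$.
\item If $|x|=|y|$, then $\ed(x[J],y[J])\le\ed(x,y)$ for every interval $J$. Indeed, removing the last
letters of two strings, or the first letters, does not increase their distance~\cite[(3)]{GMR}.
\item $\ed(X[t+J],X[t'+J])\le2|t-t'|$.
\item If $a,b\ge0$ and $\ed(x,y)\le a+b-1$, then some string is within $a$ of $x$ and within $b$ of $y$.
\end{enumerate}

Let $f(a,b)$ be the expected edit distance between independent uniform strings of lengths $a$ and $b$.
This function is symmetric, and by (E1) it is subadditive. By Fekete's lemma, $f(m,m)/m$ converges to its
infimum, which is $c$. It follows that
\begin{equation} \label{eq:f}
  f(a,b)\ge\tfrac12 f(a+b,a+b)\ge\tfrac c2(a+b).
\end{equation}
The next two lemmas are proved in Appendix~\ref{sec:appendix}.

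\begin{lemma} \label{lem:indep}
Fix $\theta>0$. Consider $O(n^4)$ pairs $(u,v)$, each consisting of two independent uniform strings with
$|u|+|v|\ge3\theta^{-2}\ln n$. With probability $1-o(1)$, all of them satisfy
\[
  \big|\ed(u,v)-f(|u|,|v|)\big|\le\theta(|u|+|v|),
  \qquad\text{and hence}\qquad
  \ed(u,v)\ge(c/2-\theta)(|u|+|v|).
\]
In particular, this holds for all pairs of disjoint arcs of $X$ of at least this total length.
\end{lemma}

\begin{lemma} \label{lem:shift}
With probability $1-o(1)$, for all $t,t'\in\Z_n$ and all $24\ln n\le m\le n$,
\[
  \ed\big(X[t+[m]],X[t'+[m]]\big)\ge\min\{2|t-t'|,\,m/100\}.
\]
\end{lemma}

\subsection{Two explanations of the same reads} \label{sec:coupling}

Let $\nu=\mathrm{Unif}(\Z_n)\times\mu$ be the joint law of the origin and budget of a read.

\begin{lemma} \label{lem:coupling}
Let $X$ and $X'$ be possibly dependent uniform sequences, with windows $W_t$ and $W'_t$. Let $\pi$ be a
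fixed coupling of $\nu$ with itself. Suppose that with probability $1-o(1)$ we have $d(X,X')>2D$ and,
for $\pi$-almost every $((t,x),(t',x'))$, some string is within $xL$ of $W_t$ and within $x'L$ of
$W'_{t'}$. Then error $D$ is unavoidable.
\end{lemma}

\begin{proof}
Draw $N$ independent samples from $\pi$, independently of $(X,X')$. Use their first components as the
origins and budgets of an instance on $X$, and their second components for an instance on $X'$. On the
event in the statement, give the two instances the same reads, namely the strings whose existence is
assumed. Otherwise leave the reads uncorrupted. Each instance has the law described in
Section~\ref{sec:problem}, for a suitable randomized adversary. Run the algorithm on both with the same
random bits. With probability $1-o(1)$ it returns the same string twice, and this string is at distance
more than $D$ from $X$ or from $X'$. So one of the two adversaries succeeds with probability at least
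$1/2-o(1)$.
\end{proof}

We build couplings as follows. Let $\alpha$ and $\alpha'$ be measures of equal mass with
$\alpha+\alpha'\le\nu$, and let $\xi$ be a coupling of them. Add together $\xi$, its transpose, and a copy
of $\nu-\alpha-\alpha'$ placed on the diagonal. The result is a coupling of $\nu$ with itself, and we say
that it \emph{exchanges} $\alpha$ and $\alpha'$.

\subsection{Forging junctions} \label{sec:forge}

\begin{proof}[Proof of Theorem~\ref{thm:worst}]
Choose $0<\eta<\eps_{\max}$ with $\eps_{\min}+\eta>c$, and put $\beta=\mu([\eta,1])>0$. Fix an integer
$m>2/\theta$ and a number $0<\theta'<\theta/2$ with $c+4\theta'<\eps_{\min}+\eta$. Cut $X$ into $m$ arcs
$B_1,\dots,B_m$ whose lengths differ by at most one, and let $X'=B_m\cdots B_1$. This sequence is
uniform. Let $\sigma$ be the permutation of $\Z_n$ that takes the position of a letter in $X$ to its
position in $X'$. We may assume that Lemma~\ref{lem:indep} holds with parameter $\theta'$ for the
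disjoint arcs of $X$, and also for those of $X'$.

\emph{The coupling.} Let $J$ be the set of origins whose windows cross a cut, so that $|J|<mL$. For
$t\notin J$ we have $W'_{\sigma(t)}=W_t$. For $t\in J$, the window $W'_{\sigma(t)}$ crosses a cut of $X'$.
Let $Z$ be the set of origins whose windows stay at distance more than $L$ from all cuts. For large $n$,
\[
  \nu(Z\times[\eta,1])\ge\beta/2\ge mL/n .
\]
Let $\alpha$ be the restriction of $\nu$ to $J\times[0,1]$, and let $\alpha'$ be the multiple of the
restriction to $Z\times[\eta,1]$ that has the same mass. Exchange $\alpha$ and $\alpha'$ by any coupling,
and then apply $\sigma$ to the second origin. Both marginals are still $\nu$.

A pair that was not exchanged has two identical windows. An exchanged pair has windows $W_s$ and $W_t$,
or $W'_{\sigma(t)}$ and $W'_{\sigma(s)}$, with $s\in J$ and $t\in Z$. These are disjoint arcs of $X$ or of
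$X'$, so their distance is at most $f(L,L)+2\theta'L\le(c+3\theta')L$ for large $n$. The two budgets add
up to at least $\eps_{\min}+\eta$, so (E4) supplies the string required by Lemma~\ref{lem:coupling}.

\emph{The distance.} Let $Y$ be a rotation of $X'$. By (E1), write $Y=P_1\cdots P_m$ with
$\ed(X,Y)=\sum_i\ed(B_i,P_i)$. Say that $i$ \emph{collides} if $P_i$ and $B_i$ intersect as arcs of $X'$.
If $i<j<k$ all collide, then $B_i,B_j,B_k$ occur in this cyclic order in $X'$, which is false. So at most
two indices collide. For those,
\[
  \ed(B_i,P_i)\ge\big||B_i|-|P_i|\big|\ge f(|B_i|,|P_i|)-|B_i| ,
\]
because $f(a,b)\le\max\{a,b\}$. To the other indices Lemma~\ref{lem:indep} applies. Summing, and using
the subadditivity of $f$, we get
\[
  \ed(X,Y)\ge f(n,n)-2\theta'n-2\lceil n/m\rceil>(c-2\theta)n
\]
for large $n$. Lemma~\ref{lem:coupling} completes the proof.
\end{proof}

\subsection{Sliding bad reads} \label{sec:slide}

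\begin{proof}[Proof of Theorem~\ref{thm:margin}]
Let $\kappa=\min\{\eps,\gamma/2\}$ and $s=\lfloor\kappa L\rfloor$. Take $\lfloor n/(3L)\rfloor$ arcs of
length $s$, called \emph{blocks}, starting at $0,3L,6L,\dots$. Obtain $X'$ from $X$ by resampling the
letters in the blocks independently. A window meets at most one block, so $\ed(W_t,W'_t)\le s$ for all $t$.

\emph{The coupling.} Fix a block, starting at $p$ say. The origins whose windows meet it form an arc $J$
of length $L+s-1$. For $x>\eps$ put $h(x)=\lfloor(xL-s)/2\rfloor\ge0$, and let $J^x$ be $J$ extended by
$h(x)$ positions on each side. Then $|J^x|\ge(1+x)L-3$. Also $J^x\subset(p-2L,p+L)$, so the arcs that
belong to different blocks are disjoint. For $L\ge6/\gamma$,
\[
  \int_{(\eps,1]}|J^x|\,\mu(dx)\ge\big(\mu([0,\eps])+\gamma\big)L-3\ge|J|\,\mu([0,\eps]).
\]
Let $\alpha$ be the restriction of $\nu$ to $J\times[0,\eps]$. Let $\alpha'$ be the multiple of the
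restriction of $\nu$ to $\{(t,x):x>\eps,\ t\in J^x\}$ that has the same mass. By the last display the
multiplier is at most one.

To couple $\alpha$ and $\alpha'$, draw the budgets $x\le\eps<x'$ independently from their marginals.
Given the budgets, the origins $t$ and $t'$ should be uniform on $J$ and $J^{x'}$. Couple them
monotonically, so that $|t-t'|\le h(x')$. Perform this exchange at every block.

For an exchanged pair, (E3) shows that $\ed(W_t,W'_{t'})$ and $\ed(W_{t'},W'_t)$ are at most
$2h(x')+s\le x'L$. So the window on the side with the smaller budget can serve as the common string. A
pair that was not exchanged has a common origin $t$ and a common budget $x$. Either $W_t=W'_t$, or $x>\eps$
and $\ed(W_t,W'_t)\le s\le xL$. In both cases $W_t$ can serve.

\emph{The distance.} The blocks of $X'$ are independent of $X$. Apply Lemma~\ref{lem:indep} with
$\theta=c/10$ to all pairs consisting of a block of $X'$ and an arc of $X$, as we may if $\overline C$ is
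large. With probability $1-o(1)$, every such pair is at distance at least $2cs/5$. By (E1), for large $n$,
\[
  d(X,X')\ge\frac{2cs}{5}\Big\lfloor\frac n{3L}\Big\rfloor>\frac{c\kappa}{8}\,n
  \ge\frac{c}{16}\min\{\eps,\gamma\}\,n .
\]
Now apply Lemma~\ref{lem:coupling}.
\end{proof}

\begin{remark} \label{rem:linear}
Theorems~\ref{thm:worst} and~\ref{thm:margin} also hold for a linear sequence, with origins in
$\{0,\dots,n-L\}$ and error $\ed(X,\wh X)$. In the first proof, keep the first and last $L$ letters in
place and rearrange only the part between them. Then $\sigma$ permutes the origins, and the common
prefix and suffix do not affect $\ed(X,X')$. In the second proof, omit the first and last blocks.
\end{remark}

\section{Filtering algorithm and its analysis} \label{sec:upper}

We now prove Theorem~\ref{thm:algo}. Its hypotheses imply that $\gamma\le c<1$. Call a read \emph{good}
if its budget is at most $\eps$, and \emph{bad} otherwise.

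\subsection{Filtering algorithm} \label{sec:algo}

Fix a rational number $\zeta\in[c-5\gamma/8,\,c-\gamma/2]$, and set
\[
  \delta=\frac{\gamma}{240},\qquad M=\frac{20}{\gamma},\qquad
  M'=\sum_{k\ge0}2(4k+5)e^{-k/M},\qquad K=\Big\lfloor\frac{20M'}{\gamma}\Big\rfloor+1 .
\]
The lengths and thresholds that we use are
\[
  \ell=\lfloor\delta L\rfloor,\qquad L_0=L-20\ell,\qquad r_0=2\lfloor\eps L\rfloor,\qquad
  r_i=5^ir_0,\qquad r=r_{K+1}.
\]
Take $\eps_0=\delta\gamma/(2000\cdot5^{K+1})$. Then for large $n$,
\begin{equation} \label{eq:small}
  r\le\gamma\ell/500,\qquad \eps\le\gamma/8,\qquad \eps L\le\ell,\qquad L_0\ge L/2 .
\end{equation}

Let $R$ and $R'$ be strings of length $L$. For an integer $k$, put $J_k=\{j\in[L]:j-k\in[L]\}$ and
\[
  w_k(R,R')=\ed\big(R[J_k],R'[J_k-k]\big).
\]
This is the cost of the overlap when $R'$ is placed $k$ positions to the right of $R$. A \emph{seed} for
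$(R,R')$ is a pair of intervals $I,I'\subset[L]$ with
\[
  2\ell\le|I|+|I'|\le4\ell
  \qquad\text{and}\qquad
  \ed(R[I],R'[I'])\le\zeta\cdot\frac{|I|+|I'|}2 .
\]
Since $\zeta<1$, both intervals are nonempty. The \emph{shift} of the seed is $\min I-\min I'$. The
\emph{discrepancy} of the two strings is
\[
  \Delta(R,R')=\max_{\text{seeds}}\ \min\big\{w_k(R,R'):k\text{ is within }4\ell\text{ of the shift of the seed}\big\},
\]
and it is $0$ if there is no seed. It is symmetric in $R$ and $R'$. A large discrepancy means that the
strings resemble each other somewhere, but that no accurate overlap accounts for the resemblance.

For a set $S$ of vertices in a graph, let $\Gamma(S)$ be the set of vertices with a neighbor in $S$. Call
$S$ \emph{critical} if it maximizes $|S|-|\Gamma(S)|$ over all vertex sets. The algorithm has four steps.
\begin{enumerate}
\item Discard the reads whose length differs from $L$ by more than $\eps L$. Pad or truncate the others
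to length $L$.
\item Form the graph with vertex set $V=\{(R,i):R\text{ a read},\ 1\le i\le K\}$ in which $(R,i)$ and
$(R',j)$ are adjacent if $R$ and $R'$ are different reads and $\Delta(R,R')>r_{\max\{i,j\}}$.
\item Compute a critical set $S$. \emph{Keep} the read $R$ if $(R,i)\notin\Gamma(S)$ for some $i$.
\item Let $R$ be any kept read, and set $Y=R$. While $|Y|<n$, find a kept read $R'$ and an integer
$k\in[\ell,L-\ell]$ with $w_k(R,R')\le2r$, append the last $k$ letters of $R'$ to $Y$, and replace $R$ by
$R'$. Output the first $n$ letters of $Y$.
\end{enumerate}

A critical set can be found in polynomial time~\cite{NT,Zhang}. Indeed, take two copies of $V$. Join a
source to the first copy, and the second copy to a sink, by links of capacity one. Join each vertex in
the first copy to its neighbors in the second by links of infinite capacity. The cheapest cut whose
source side meets the first copy in $S$ has capacity $|V|-|S|+|\Gamma(S)|$, so a minimum cut gives a
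critical set. The other steps clearly take polynomial time.

\subsection{Analysis of the filtering algorithm} \label{sec:analysis}

From now on, reads are the strings produced by Step~1. That step discards no good read, and we have
\[
  \ed(G,W_{o(G)})\le r_0\quad\text{for good }G,
  \qquad
  \ed(R,W_{o(R)})\le(E(R)+\eps)L\le(c-\tfrac78\gamma)L\quad\text{for all }R .
\]
Let $\rho(R)=\min_t\ed(R,W_t)$. Say that $R$ \emph{reaches} an arc $P$ if $o(R)$ is within
$E(R)L/2+16\ell$ of $P$. Note that this distance is less than $L$. Let $\lambda=N/n$, and let $g(P)$ be
the number of good reads with origin in $P$.

\begin{lemma} \label{lem:counts}
If $C'$ is large enough, then with probability $1-o(1)$ every arc $P$ with $|P|\ge L_0$ has the following
properties: $g(P)\ge\lambda|P|/2$; at most $2\lambda|P|$ reads have their origin in $P$; and at most
$(1-\gamma/2)\,g(P)$ bad reads reach $P$.
\end{lemma}

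\begin{proof}
Let $p=\mu([0,\eps])$. The margin condition gives $p\ge(1+\gamma)/2$. The mean of $g(P)$ is $p\lambda|P|$.
Since $|P|\ge(1-20\delta)L$, we have $xL+32\ell\le(x+60\delta)|P|$ for $0\le x\le1$. So the mean number
of bad reads that reach $P$ is at most
\[
  \lambda\int_{(\eps,1]}\big(|P|+xL+32\ell\big)\,\mu(dx)\le(p-\gamma+60\delta)\lambda|P|
  =(p-\tfrac34\gamma)\lambda|P| .
\]
The three counts are binomial with mean at most $\lambda|P|$, and $\lambda|P|\ge\frac12C'\ln n$. By the
Chernoff bound and a union bound over arcs, with probability $1-o(1)$ each count is within
$\gamma\lambda|P|/8$ of its mean. The claims follow, since $p-\frac58\gamma\le(1-\frac\gamma2)(p-\frac\gamma8)$.
\end{proof}

We assume the conclusions of Lemma~\ref{lem:counts}, of Lemma~\ref{lem:shift}, and of
Lemma~\ref{lem:indep} with $\theta=\gamma/16$. They do not depend on the adversary, and the rest of the
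argument is deterministic. For $\overline C$ large enough, the last two give the following.
\begin{enumerate}[(T1)]
\item Disjoint arcs $u,v$ of $X$ with $|u|+|v|\ge2\ell$ satisfy $\ed(u,v)\ge(c-\gamma/8)(|u|+|v|)/2$.
\item If $\ell\le|J|\le L$ and $\ed(X[t+J],X[t'+J])\le2s$ with $s\le2r$, then $|t-t'|\le s$.
\end{enumerate}

The next two lemmas relate discrepancy to $\rho$. The first says that accurate reads are compatible with
each other.

\begin{lemma} \label{lem:compatible}
Suppose that $a=\ed(R,W_t)$ and $a'=\ed(R',W_{t'})$ are at most $r$. Then $\Delta(R,R')\le a+a'$, and
$\Delta(R,R')=0$ unless $|t-t'|<L$.
\end{lemma}

\begin{proof}
Let $(I,I')$ be a seed. By (E2) and~\eqref{eq:small}, the arcs $X[t+I]$ and $X[t'+I']$ are at distance at
most $(c-\gamma/4)(|I|+|I'|)/2$. By (T1) they intersect, say $t+j=t'+j'$ with $j\in I$ and $j'\in I'$.
Thus $|t-t'|<L$. The integer $k=j-j'$ is within $4\ell$ of the shift of the seed, and
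$X[t+J_k]=X[t'+J_k-k]$. By (E2), $w_k(R,R')\le a+a'$.
\end{proof}

The second says that an inaccurate read conflicts with all good reads from an arc of length almost $L$.
The bound on the location of this arc is what produces the weight $1+x$.

\begin{lemma} \label{lem:conflict}
Let $0\le\tau\le r_K$, and let $R$ be a read with $\rho(R)>4(\tau+r_0)$. Then $R$ reaches an arc $P$ of
length $L_0$ such that $\Delta(R,G)>\tau$ for every good read $G$ with origin in $P$.
\end{lemma}

\begin{proof}
Put $s=\tau+r_0\le r$. We assume that there is no such arc, and show that $\rho(R)\le4s$.

Call $(z,t)$ an \emph{anchor} if there are an interval $I\subset[L]$ starting at $z$ and an arc $v$ of $X$
starting at $t+z$ such that
\[
  2\ell\le|I|+|v|\le4\ell
  \qquad\text{and}\qquad
  \ed(R[I],v)\le(c-\tfrac34\gamma)\,\frac{|I|+|v|}2 .
\]
Call $(J,t)$ a \emph{fit} if $J$ is a prefix or a suffix of $[L]$, $|J|\ge\ell$, and
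$\ed(R[J],X[t+J])\le s$. By (E2) and (T2), if two fits $(J,t)$ and $(J',t')$ have $|J\cap J'|\ge\ell$,
then $|t-t'|\le s$.

\emph{There is an anchor.} Cut an optimal alignment of $R$ and $W_{o(R)}$ into consecutive pieces, each
containing between $2\ell$ and $4\ell$ letters of the two strings together. There are $2L$ letters in
all, so some piece costs at most $(E(R)+\eps)/2$ per letter. Suppose that it starts at coordinate $z_0$
of $R$ and coordinate $z_0'$ of $W_{o(R)}$. Then $(z_0,t_0)$ is an anchor, where $t_0=o(R)+z_0'-z_0$. Both
strings have length $L$, so the alignment has at least $|z_0'-z_0|$ insertions and deletions before the
start of this piece, and at least as many from there on. Therefore
\begin{equation} \label{eq:slide}
  |t_0-o(R)|\le(E(R)+\eps)L/2 .
\end{equation}

\emph{Anchors give fits.} We claim that for every anchor $(z,t)$ with $|t-t_0|\le5\ell$ there is a fit
$(J,t')$ such that $|t'-t|\le4\ell$ and $J$ contains all elements of $[L]$ within $6\ell$ of $z$. Let
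\[
  P=\{t+k:\ 10\ell\le z-k\le L-1-10\ell\}.
\]
This arc has length $L_0$ and is within $10\ell$ of $t$. By~\eqref{eq:slide} and~\eqref{eq:small}, $R$
reaches it. So by our assumption there is a good read $G$ with origin $t+k\in P$ and
$\Delta(R,G)\le\tau$. The arc $v$ lies in the window of $G$, at an interval $I'$ of coordinates that
starts at $z-k$. Since $\ed(v,G[I'])\le r_0\le\gamma\ell/8$, the pair $(I,I')$ is a seed for $(R,G)$, with
shift $k$. Hence $w_{k'}(R,G)\le\tau$ for some $k'$ with $|k'-k|\le4\ell$. By (E2), the pair
$(J_{k'},t+k-k')$ is then a fit. It is as claimed, because $6\ell\le z-k'\le L-1-6\ell$.

\emph{Two fits cover the read.} The anchor $(z_0,t_0)$ gives a fit $(J,t_1)$ with $|t_1-t_0|\le4\ell$.
Suppose that $J$ is a prefix; for a suffix, interchange left and right in what follows. Let $(J',t_2)$ be
a fit in which $J'$ is a prefix of the greatest possible length. Then $|t_2-t_1|\le s\le\ell$. If
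$J'=[L]$, then $\rho(R)\le s$. Otherwise, let $I$ consist of the last $\ell$ elements of $J'$. By (E2),
$\ed(R[I],X[t_2+I])\le s\le(c-\frac34\gamma)\ell$, so $(\min I,t_2)$ is an anchor. It gives a fit
$(J'',t_3)$ in which $J''$ contains $I$ and the first coordinate beyond $J'$. By the choice of $J'$, the
interval $J''$ is a suffix. Moreover, $|t_3-t_2|\le s$. Splitting $R$ into $R[J']$ and the remainder, and
using (E1)--(E3), we obtain $\ed(R,W_{t_2})\le s+s+2s$.
\end{proof}

We can now explain the role of the $K$ layers. At a threshold $\tau$, a read with $\rho(R)$ much larger
than $\tau$ conflicts with a whole arc of good reads, and Lemma~\ref{lem:counts} says that such reads are
outnumbered. A read with $\rho(R)$ comparable to $\tau$ may conflict with just a few good reads, of the
adversary's choosing. These are the reads in the middle of the spectrum, and the adversary can supply
many of them for any single threshold. But each read is of this kind in at most one of the $K$ layers.

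\begin{lemma} \label{lem:critical}
Let $S$ be any critical set. Every arc of length $L_0$ contains the origin of a good read $G$ such that
$(G,i)\notin\Gamma(S)$ for some $i$.
\end{lemma}

\begin{proof}
Let $U_i$ be the union of the arcs of length $L_0$ in which every good read $G$ has $(G,i)\in\Gamma(S)$.
Let $U$ be the union of the arcs of length $L_0$ in which this holds for all $i$ simultaneously. Thus
$U\subset U_i$, and each of these sets can be partitioned into arcs with lengths in $[L_0,2L_0)$. Suppose,
for a contradiction, that $U$ is nonempty. Give each read the weight
\[
  \psi(R)=\exp\Big(-\frac{\mathrm{dist}(o(R),U)}{ML}\Big).
\]

\emph{A matching.} Let $\mathcal G$ be the set of vertices $(G,j)\in\Gamma(S)$ with $G$ good. If
$A\subset\mathcal G$, then removing $S\cap\Gamma(A)$ from $S$ removes all of $A$ from $\Gamma(S)$. As $S$
is critical, $|S\cap\Gamma(A)|\ge|A|$. By Hall's theorem, there is an injection from $\mathcal G$ to $S$
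that maps each vertex to a neighbor. Suppose that it maps $(G,j)$ to $(R,i)$. Then $\Delta(R,G)>r_i$, and
$R$ is bad, because two good reads have discrepancy at most $2r_0$ by Lemma~\ref{lem:compatible}.

\emph{The matching nearly preserves weight.} We claim that $\psi(G)\le e^{2/M}\psi(R)$. Suppose first that
$\rho(R)>r$. Since $r\ge4(r_K+r_0)$, Lemma~\ref{lem:conflict} applies with $\tau=r_K$. It gives an arc
reached by $R$ in which every good read is adjacent to $(R,i)$ in every layer. This arc lies in $U$, so
$\psi(R)\ge e^{-1/M}$, while $\psi(G)\le1$. Suppose next that $\rho(R)=\ed(R,W_t)\le r$. Then
$|t-o(G)|<L$ by Lemma~\ref{lem:compatible}. Also $\ed(W_t,W_{o(R)})\le(c-\frac34\gamma)L$, so
$|t-o(R)|<L$ by (T1). Thus $|o(G)-o(R)|<2L$, and the claim follows.

\emph{Two kinds of images.} If $\rho(R)>4(r_i+r_0)$, then Lemma~\ref{lem:conflict} with $\tau=r_i$ shows
that $R$ reaches an arc contained in $U_i$. Otherwise $\rho(R)\le4(r_i+r_0)\le r_{i+1}-r_0\le r$, and
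Lemma~\ref{lem:compatible} gives $r_i<\Delta(R,G)\le\rho(R)+r_0$. In this second case
\[
  r_i-r_0<\rho(R)\le r_{i+1}-r_0 ,
\]
which holds for at most one value of $i$ for each $R$.

\emph{Counting.} Let $\Psi_i$ be the total weight of the good reads with origin in $U_i$, and let $\Psi$
be the total weight of all reads. Partition $U_i$ into arcs $P$ with lengths in $[L_0,2L_0)$. The origin
of a read that reaches $P$ is within $3L$ of every point of $P$. So by Lemma~\ref{lem:counts}, the bad
reads that reach an arc of $U_i$ have total weight at most $e^{3/M}(1-\gamma/2)\Psi_i$. Summing over the
matching, we get
\[
  \sum_{i=1}^K\Psi_i\le\sum_{(G,j)\in\mathcal G}\psi(G)
  \le e^{2/M}\Big(e^{3/M}(1-\gamma/2)\sum_{i=1}^K\Psi_i+\Psi\Big)
  \le(1-\gamma/5)\sum_{i=1}^K\Psi_i+2\Psi .
\]
Thus $\sum_i\Psi_i\le10\Psi/\gamma$. Now partition $U$ in the same way and apply Lemma~\ref{lem:counts}
twice more. First, $\Psi_i\ge\lambda|U|/2$ for every $i$, since $\psi=1$ for origins in $U$. Second, at most
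$2\lambda(|P|+2(k+1)L)\le2(4k+5)\lambda|P|$ reads have origins within $(k+1)L$ of a given part $P$.
Summing over the parts and over $k\ge0$ gives $\Psi\le M'\lambda|U|$. Together these bounds give
$K\le20M'/\gamma$, contrary to the choice of $K$.
\end{proof}

\begin{corollary} \label{cor:kept}
Every arc of length $L_0$ contains the origin of a kept good read, and every kept read $R$ has
$\rho(R)\le r$.
\end{corollary}

\begin{proof}
The first statement is Lemma~\ref{lem:critical} for the set $S$ computed in Step~3. For the second, let
$T=V\setminus\Gamma(S)$. No vertex of $S$ has a neighbor in $T$, so
\[
  |T|-|\Gamma(T)|\ge\big(|V|-|\Gamma(S)|\big)-\big(|V|-|S|\big)=|S|-|\Gamma(S)| .
\]
Hence $T$ is critical too. A kept read $R$ has a vertex in $T$. If $\rho(R)>r$, then
Lemma~\ref{lem:conflict} with $\tau=r_K$ gives an arc of length $L_0$ in which all good reads lie in
$\Gamma(T)$ in all layers. This contradicts Lemma~\ref{lem:critical} for $T$.
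\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:algo}]
It remains to analyze Step~4. For each kept read $R$, fix $t(R)$ with $\ed(R,W_{t(R)})\le r$.

The loop never gets stuck. By Corollary~\ref{cor:kept}, there is a kept good read $R'$ with origin
$t(R)+k$ for some $k\in[\ell,L-\ell]$, and (E2) gives $w_k(R,R')\le r+r_0\le2r$.

Conversely, let $R'$ and $k$ be any choice that the loop can make. By (E2), the arcs of length $L-k$
starting at $t(R)+k$ and at $t(R')$ are at edit distance at most $4r$. By (T2), $|t(R')-t(R)-k|\le2r$. So
the positions of the successive reads lift to integers $t_1<t_2<\cdots$, where $t_{j+1}-t_j$ is within
$2r$ of the value of $k$ used in step $j$. Extend $X$ periodically. The $k$ letters appended in step $j$
are within $r$ of the last $k$ letters of $W_{t_{j+1}}$. They are therefore within $3r$ of the string
$X_{t_j+L}\cdots X_{t_{j+1}+L-1}$.

The loop uses $m\le n/\ell$ reads in all. By (E1), the final string $Y$ is within $3rm$ of
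$X_{t_1}\cdots X_{t_m+L-1}$. The lengths of these two strings differ by at most $3rm$, so $Y$ is within
$6rm$ of $X[t_1+[\,|Y|\,]]$. By (E2),
\[
  d(X,\wh X)\le6rm\le\frac{6rn}{\ell}\le\frac{24\cdot5^{K+1}}{\delta}\,\eps n . \qedhere
\]
\end{proof}

\section{Discussion and future work} \label{sec:discussion}

For circular random sequences, long reads, and high coverage, we have found how far the uniform error
bound of~\cite{GMR} can be weakened when the good reads are accurate. The worst reads must stay below the
error rate $c_{\ind}$. Subject to this, the error is governed by a weighted median of the spectrum, in
the sense of Theorems~\ref{thm:margin} and~\ref{thm:algo}. We have not treated the boundary cases of
Corollary~\ref{cor:breakdown}.

Our approximation factor is $\exp(O(\gamma^{-3}))$, and $\eps_0$ is correspondingly small, because the
thresholds grow geometrically from layer to layer. Can the factor be made independent of $\gamma$? A
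related question is where the thresholds lie when the good reads themselves have a substantial error
rate. Our lower bounds apply there, but our algorithm does not.

It would also be good to have a matching algorithm for linear sequences. Near the two ends the arcs in
Lemma~\ref{lem:conflict} are cut short, so bad reads there need not be outnumbered. We do not know
whether the adversary can use them to lower the breakdown point.

\appendix

\section{Proofs of the edit distance estimates} \label{sec:appendix}

\begin{proof}[Proof of Lemma~\ref{lem:indep}]
Changing one letter changes $\ed(u,v)$ by at most one. By McDiarmid's inequality, a given pair violates
the first bound with probability at most $2\exp(-2\theta^2(|u|+|v|))\le2n^{-6}$. Take a union bound over
the pairs. The second bound follows from the first and~\eqref{eq:f}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:shift}]
We follow the counting argument of~\cite[Appendix~A]{GMR}. Fix $t,t',m$, and suppose that some alignment
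of the two strings costs less than $\min\{2|t-t'|,m/100\}$. If it paired coordinates $j$ and $j'$ with
$t+j=t'+j'$ in $\Z_n$, it would contain at least $2|j-j'|\ge2|t-t'|$ insertions and deletions. So it never
pairs a position of $X$ with itself. It also contains $m'=m-\lfloor m/100\rfloor$ pairs of equal letters.

A noncrossing set of $m'$ pairs is determined by two $m'$-element subsets of $[m]$. Hence there are at
most $2^{2H(0.01)m}$ such sets, where $H$ is the binary entropy function. Fix one in which no position is
paired with itself, and view it as a multigraph on $\Z_n$. It has no loops and has maximum degree at most
two, so it contains a forest with at least $m'/2$ edges. The letters agree along all edges of this forest
with probability at most $|\Sigma|^{-m'/2}\le2^{-0.495m}$. Since $H(0.01)<0.081$, the inequality of the
lemma fails for $(t,t',m)$ with probability at most $2^{-m/4}\le n^{-4}$. A union bound over the at most
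$n^3$ triples finishes the proof.
\end{proof}

\end{document}
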